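\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\bf A Simple Proof of the Distance Covariance Series for Lancaster Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simple proof of the theorem of Dueck, Edelmann, and Richards which expresses the distance covariance of a Lancaster distribution as a double series. The partial sums of that series are inner products, and the theorem follows from Cauchy's criterion. The proof uses no densities, moments, or dominating functions, and it requires only convergence of the series in place of absolute convergence. We show also that the series converges absolutely whenever the first moments are finite. Thus, for the bivariate normal, gamma, Poisson, and negative binomial distributions of Lancaster type, no convergence estimates are needed.

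\smallskip
\noindent
{\em Running head}: The Distance Covariance Series.
\end{abstract}

\section{Introduction}

Distance covariance and distance correlation are measures of dependence due to Sz\'ekely, et al.~\cite{SRB}. Their population values are seldom easy to compute. A general method is provided by the main theorem of Dueck, Edelmann, and Richards \cite[Theorem 4.1]{DER}, which gives the squared distance covariance of a Lancaster distribution as a double series, on the condition that the series converges absolutely.

We begin with the definitions. Let $X \in \R^p$ and $Y \in \R^q$ be random vectors with joint characteristic function $\psi_{X,Y}$ and marginal characteristic functions $\psi_X$ and $\psi_Y$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, put $\gamma_p = \pi^{(p+1)/2}/\Gamma((p+1)/2)$, and set
$$
\Delta(s,t) = \psi_{X,Y}(s,t) - \psi_X(s)\psi_Y(t),
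\qquad
\dd\omega = \frac{\dd s \dd t}{\gamma_p\gamma_q\,\|s\|^{p+1}\,\|t\|^{q+1}}.
$$
With $\|\cdot\|_\omega$ denoting the norm of $L^2(\omega)$, the {\em distance covariance} and the {\em distance correlation coefficient} are
$$
\V(X,Y) = \|\Delta\|_\omega,
\qquad
\mathcal{R}(X,Y) = \frac{\V(X,Y)}{\sqrt{\V(X,X)\V(Y,Y)}},
$$
the latter when its denominator is positive and finite. These definitions are usually made under finite first moments, but $\V(X,Y) \in [0,\infty]$ is meaningful for every distribution.

The proof in \cite{DER} performs three operations on infinite series. It takes the Fourier transform of the density expansion term by term, multiplies the result by its conjugate, and integrates the product term by term against $\omega$. The calculation is brief, but its two interchanges are attributed, without further argument, to the absolute convergence of the final series. That hypothesis does not suffice for Fubini's theorem, as we show in Subsection \ref{sub:heavy}. Moreover, the hypothesis must then be checked, and this is treated in \cite[Section 5]{DER} one family at a time.

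In this paper, we multiply and integrate finite sums only. The Fourier expansion found in \cite{DER}, which we prove afresh, has partial sums $S_n$ whose inner products in $L^2(\omega)$ are exactly the partial sums of the double series. Convergence of that series therefore says that $\{S_n\}$ is a Cauchy sequence, and the theorem follows. This step is the classical criterion for mean-square convergence associated with Lo\`eve \cite[Chapter XI]{Loeve}; its one-line proof is included in ours. Separately, one application of Parseval's identity replaces the family-by-family convergence estimates.

We mention some related work. Koudou, et al.~\cite[Proposition 1]{KNP} use continuity of the inner product to expand a Lancaster distribution function, as we do for the characteristic function. Lyons \cite[Proposition 3.7]{Lyons} and Sejdinovic, et al.~\cite{SSGF} represent distance covariance by means of Hilbert space embeddings, and Wang, et al.~\cite{WYD} derive from Mercer's theorem a different double series, in the eigenfunctions of the centered distance kernels. None of these results is used here. We know of no earlier proof of the Lancaster series other than that in \cite{DER}.

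\section{The Lancaster distributions}

We use the setting of \cite[Section 2]{DER}; see also Lancaster \cite{Lancaster} and Koudou \cite{Koudou}. Let $\mu$ and $\nu$ be the distributions of $X$ and $Y$, and let $\{P_n\}$ and $\{Q_n\}$ be real-valued orthonormal bases of $L^2(\mu)$ and $L^2(\nu)$, with $P_0 = Q_0 = 1$. We enumerate their common countable index set, in any order, as $0,1,2,\ldots$; if it is finite then all sums below terminate.

The pair $(X,Y)$ has a {\em Lancaster distribution}, with {\em Lancaster sequence} $\{\rho_n\}$, if
\begin{equation}
\label{biorth}
\E P_j(X)\,Q_k(Y) = \rho_j\,\delta_{j,k}, \qquad j,k \ge 0.
\end{equation}
We allow $\rho_j$ to have either sign. By the Cauchy--Schwarz inequality, $|\rho_j| \le 1$.

The distributions treated in \cite{DER} satisfy (\ref{biorth}) and have, in addition, a density with the {\em Lancaster expansion}
\begin{equation}
\label{expansion}
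\phi_{X,Y}(x,y) = \phi_X(x)\,\phi_Y(y) \sum_{n \ge 0} \rho_n\,P_n(x)\,Q_n(y),
\end{equation}
the sum converging in $L^2(\mu\otimes\nu)$. Any expansion of this form implies (\ref{biorth}), as one sees by taking the inner product of the sum with $P_j(x)Q_k(y)$. We shall need only (\ref{biorth}).

\section{Examples of Lancaster expansions}
\label{sec:expansions}

The classical bivariate examples are listed below, with all polynomials normalized to be orthonormal; see \cite[Section 3]{DER} and \cite{Koudou} for details.
\begin{center}
\begin{tabular}{lll}
Marginal distributions & Polynomials & $\rho_n$ \\ \hline
Standard normal & Hermite & $\lambda^n$ \\
Gamma, with shapes $a \ge b > 0$ & Laguerre & $[(b)_n/(a)_n]^{1/2}\,\lambda^n$ \\
Identical Poisson & Poisson--Charlier & $\lambda^n$ \\
Identical negative binomial & Meixner & $\lambda^n$
\end{tabular}
\end{center}
Here $(a)_n$ is the rising factorial, $|\lambda| < 1$ in the first row, and $0 \le \lambda < 1$ in the others.

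A further example is the pair $(X,X)$, for any random vector $X$. It need not have a density, but it satisfies (\ref{biorth}) with $Q_n = P_n$ and $\rho_n = 1$.

\section{Distance correlation coefficients for Lancaster distributions}

As in \cite{DER}, let
$$
\cP_j(s) = \E \e^{\im\langle s,X\rangle} P_j(X),
\qquad
\cQ_j(t) = \E \e^{\im\langle t,Y\rangle} Q_j(Y).
$$
These are the coefficients of the bounded functions $\e^{\im\langle s,\cdot\rangle}$ and $\e^{\im\langle t,\cdot\rangle}$ in the two bases. For $j,k \ge 1$, let
\begin{equation}
\label{AB}
\cA_{j,k} = \int_{\R^p} \cP_j(s)\,\cP_k(-s)\,\frac{\dd s}{\|s\|^{p+1}},
\qquad
\cB_{j,k} = \int_{\R^q} \cQ_j(t)\,\cQ_k(-t)\,\frac{\dd t}{\|t\|^{q+1}}.
\end{equation}
Again as in \cite{DER}, these numbers are defined when the integrals converge absolutely. We say that a double series {\em converges} if its partial sums over $j \le m$, $k \le n$ have a finite limit as $m,n \to \infty$.

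The following theorem contains \cite[Theorem 4.1]{DER}.

\begin{theorem}
\label{main}
Let $(X,Y)$ have a Lancaster distribution for which the numbers (\ref{AB}) are defined. If the series below converges, in particular if it converges absolutely, then
\begin{equation}
\label{series}
\V^2(X,Y) = \frac{1}{\gamma_p\gamma_q} \sum_{j,k \ge 1} \rho_j\,\rho_k\,\cA_{j,k}\,\cB_{j,k}.
\end{equation}
\end{theorem}

\begin{proof}
Put $f_j(s,t) = \rho_j\cP_j(s)\cQ_j(t)$ and $S_n = f_1 + \cdots + f_n$. For fixed $s$ and $t$, the sums $\sum_{j=0}^n \cP_j(s)P_j(X)$ and $\sum_{k=0}^n \cQ_k(t)Q_k(Y)$ tend in mean square to $\e^{\im\langle s,X\rangle}$ and $\e^{\im\langle t,Y\rangle}$. By (\ref{biorth}), their product has expectation $\psi_X(s)\psi_Y(t) + S_n(s,t)$. Hence $S_n \to \Delta$ pointwise.

Since $\overline{f_k(s,t)} = f_k(-s,-t)$, the definition (\ref{AB}) says that $f_j \in L^2(\omega)$ and that the $(j,k)$th term of (\ref{series}), including the constant, is $\int f_j\overline{f_k} \dd\omega$. The partial sums of (\ref{series}) are thus $T_{m,n} = \int S_m\overline{S_n} \dd\omega$, and because they converge,
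$$
\|S_m - S_n\|_\omega^2 = T_{m,m} - T_{m,n} - T_{n,m} + T_{n,n} \longrightarrow 0
$$
as $m,n \to \infty$. So $S_n$ converges in $L^2(\omega)$, necessarily to its pointwise limit $\Delta$, and $\V^2(X,Y) = \lim \|S_n\|_\omega^2 = \lim T_{n,n}$.
\end{proof}

This completes the proof of the theorem of \cite{DER}. We show next that its hypotheses hold automatically under the usual moment condition. Let $X'$ and $Y'$ be independent copies of $X$ and $Y$, and put $D_X = \E\|X - X'\|$ and $D_Y = \E\|Y - Y'\|$. We shall use the standard integral \cite[Lemma 1]{SRB}
\begin{equation}
\label{cosine}
\int_{\R^p} \frac{1 - \cos\langle s,x\rangle}{\|s\|^{p+1}} \dd s = \gamma_p\,\|x\|, \qquad x \in \R^p.
\end{equation}
Apart from the value of the finite constant, (\ref{cosine}) follows by rotating and rescaling $s$.

\begin{proposition}
\label{moments}
Let $(X,Y)$ have a Lancaster distribution with finite first moments. Then the integrals (\ref{AB}) and the series (\ref{series}) converge absolutely, so that (\ref{series}) holds. Its partial sums satisfy
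\begin{equation}
\label{error}
\big|\V(X,Y) - T_{n,n}^{1/2}\big| \le (D_X D_Y)^{1/2}\,\sup_{j>n} |\rho_j|.
\end{equation}
\end{proposition}

\begin{proof}
By Parseval's identity,
$$
\sum_{j \ge 1} |\cP_j(s)|^2 = 1 - |\psi_X(s)|^2 = \E\big(1 - \cos\langle s,X - X'\rangle\big).
$$
All terms are nonnegative, so (\ref{cosine}) and the same argument for $Y$ give
\begin{equation}
\label{trace}
\sum_{j \ge 1} \cA_{j,j} = \gamma_p D_X, \qquad \sum_{j \ge 1} \cB_{j,j} = \gamma_q D_Y.
\end{equation}
By the Cauchy--Schwarz inequality, the integrals (\ref{AB}) converge absolutely and, for $n \ge 0$,
$$
\sum_{j>n} \|f_j\|_\omega
= \sum_{j>n} |\rho_j| \Big(\frac{\cA_{j,j}\,\cB_{j,j}}{\gamma_p\gamma_q}\Big)^{1/2}
\le (D_X D_Y)^{1/2}\,\sup_{j>n} |\rho_j|.
$$
The $(j,k)$th term of (\ref{series}) has modulus at most $\|f_j\|_\omega\|f_k\|_\omega$, so the case $n = 0$ proves absolute convergence. Finally, the left-hand side of (\ref{error}) is at most $\|\Delta - S_n\|_\omega \le \sum_{j>n}\|f_j\|_\omega$.
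\end{proof}

The integral of $1 - |\psi_X|^2$ used here is the one by which Sz\'ekely, et al.~\cite{SRB} prove that $\V(X,Y)$ is finite, and (\ref{trace}) is a form of the trace identity in Lyons \cite[Theorem 2.7 and Remark 2.9]{Lyons}. Under finite first moments, the bound just obtained would also justify the termwise integration against $\omega$ in \cite{DER}.

\begin{remark}
The proof of Theorem \ref{main} does not depend on the particular weights in $\omega$. It therefore yields the extension in \cite[Remark 4.2]{DER} to the $\alpha$-distance covariance, $0 < \alpha < 2$, whose weights are constant multiples of $\|s\|^{-p-\alpha}$ and $\|t\|^{-q-\alpha}$. The right-hand side of (\ref{cosine}) then becomes a multiple of $\|x\|^\alpha$, so finite moments of order $\alpha$ ensure absolute convergence.
\end{remark}

\begin{remark}
In Theorem \ref{main}, orthogonality served only to show that $S_n \to \Delta$ pointwise. The theorem thus applies to any expansion in real functions $P_j$, $Q_j$ which has that property. This includes the matrix-indexed expansion used in \cite[Subsection 5.2]{DER} for jointly normal, standardized vectors with cross-covariance matrix $\Lambda$. In that case,
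$$
\Delta(s,t) = \e^{-(\|s\|^2 + \|t\|^2)/2}\big(\e^{-\langle s,\Lambda t\rangle} - 1\big),
$$
and $\sum f_j$ is the everywhere absolutely convergent Taylor series of $\Delta$ in the entries of $\Lambda$.
\end{remark}

\section{Examples}

We first apply the results to the distributions of Section \ref{sec:expansions}. We then give an example to which Theorem \ref{main} applies although Fubini's theorem does not.

\subsection{The bivariate normal, gamma, Poisson, and negative binomial distributions}

All these distributions have finite means. By Proposition \ref{moments}, the formula (\ref{series}) holds for each of them, with absolute convergence. The same is true of every other Lancaster distribution having these marginals. In particular, the beta-function estimates in \cite[Subsection 5.3]{DER} and the trigonometric estimates in \cite[Subsection 5.4]{DER} can be omitted.

Moreover, $|\rho_n| \le |\lambda|^n$ in each row of the table, so the truncation error in (\ref{error}) is at most $(D_X D_Y)^{1/2}|\lambda|^{n+1}$. In the normal case this bound equals $2\pi^{-1/2}|\lambda|^{n+1}$.

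\subsection{The distance variances}

Let $(X,Y)$ have a Lancaster distribution with finite first moments. Proposition \ref{moments} applies directly to $(X,X)$ and gives $\V^2(X,X) = \gamma_p^{-2}\sum_{j,k \ge 1}\cA_{j,k}^2$, and similarly for $Y$. No passage to the limit $\lambda \to 1$ is needed. Hence, when the denominator is nonzero,
$$
\mathcal{R}^2(X,Y) =
\frac{\sum_{j,k \ge 1} \rho_j\,\rho_k\,\cA_{j,k}\,\cB_{j,k}}
{\big(\sum_{j,k \ge 1} \cA_{j,k}^2\big)^{1/2}\,\big(\sum_{j,k \ge 1} \cB_{j,k}^2\big)^{1/2}}.
$$

\subsection{A distribution with infinite first moments}
\label{sub:heavy}

\begin{proposition}
There is a distribution on pairs of integers, with a density of the form (\ref{expansion}), for which (\ref{AB}) and (\ref{series}) converge absolutely but
$$
\sum_{j,k \ge 1} \int |f_j\overline{f_k}| \dd\omega = \infty.
$$
\end{proposition}

\begin{proof}
For $n \ge 1$, let $w_n = 1/(n(n+1))$, and let $\mu = \nu$ give mass $w_n/2$ to each point of $I_n = \{n^4, n^4 + n^3\}$. Let $P_n = Q_n$ equal $w_n^{-1/2}$ at $n^4$, equal $-w_n^{-1/2}$ at $n^4 + n^3$, and vanish elsewhere. These functions are orthonormal and have mean zero, and $1 + \sum_{n \ge 1} w_n P_n(x)P_n(y)$ takes only the values $0$, $1$, and $2$. So (\ref{expansion}), with $\rho_n = w_n$ for $n \ge 1$, defines a density with marginals $\mu$.

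To complete the basis, orthonormalize the functions $w_n^{-1}\mathbf{1}_{I_n} - w_{n+1}^{-1}\mathbf{1}_{I_{n+1}}$. The added functions have Lancaster coefficient zero, so we leave them out of the sums and the numbering. Every nonconstant basis function has finite support and mean zero. Its transform is therefore bounded and is $O(|s|)$ at the origin, and all the integrals (\ref{AB}) converge absolutely.

We have
$$
\cP_n(s) = -\tfrac12\,\im s\,w_n^{1/2} \int_{n^4}^{n^4+n^3} \e^{\im sx} \dd x.
$$
The intervals of integration are disjoint, so Plancherel's theorem gives $\cA_{j,k} = \cB_{j,k} = \tfrac12\pi w_j j^3\,\delta_{j,k}$. Since $\gamma_1 = \pi$, the series (\ref{series}) is $\tfrac14\sum_{n \ge 1} n^2/(n+1)^4$, which converges.

On the other hand, $|\cP_n(s)| = w_n^{1/2}|\sin(n^3s/2)| \ge w_n^{1/2}n^3s/\pi$ for $0 < s < \pi/n^3$. For $j \le k$, integration over $(0,\pi/k^3)$ yields
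$$
\int_\R |\cP_j(s)\,\cP_k(s)|\,\frac{\dd s}{s^2} \ge \frac{(w_jw_k)^{1/2}\,j^3}{\pi}.
$$
As $w_k \ge 1/(2k^2)$, we conclude that
$$
\sum_{j,k \ge 1} \int |f_j\overline{f_k}| \dd\omega
\ge \frac{1}{\pi^4}\sum_{j \ge 1} w_j^2\,j^6 \sum_{k \ge j} w_k^2
\ge \frac{1}{48\pi^4}\sum_{j \ge 1}\frac1j,
$$
and the last series diverges.
\end{proof}

\section{Summary and conclusions}

The terms of the Dueck--Edelmann--Richards series are the entries of a Gram matrix in $L^2(\omega)$. Their theorem therefore needs only expansion in an orthonormal basis and the completeness of $L^2$. Proved in this way, it holds without a density and under mere convergence of the series. When the first moments are finite, Parseval's identity removes the convergence hypothesis and bounds the truncation error. For a given Lancaster distribution of that kind, the only remaining task is to evaluate the marginal integrals (\ref{AB}), which is done for the classical families in \cite{DER}.

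\end{document}
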